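# The Minimal Number of Generations for Breeding with Uniform Crossover

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine, including the leading constant, how fast a breeder can make a random population of binary strings of length $n$ converge to the optimum of ONEMAX. Offspring are created by uniform crossover of a fixed number $m$ of parents, and generations do not overlap. No individual may have more expected offspring than under truncation selection with a fixed threshold $T$. Otherwise selection and mating are arbitrary and may use knowledge of all genes. For populations of size $e^{o(n)}$, at least $(\pi/2-o(1))\sqrt n/I^*$ generations are needed with high probability, where $I^*=\sqrt{2(1-1/m)\ln(1/T)}$. A scheme which only compares fitness values comes within a factor $1+\epsilon$ of this bound with probability $1-\epsilon$, using $O(\sqrt n\ln n)$ individuals. For two parents, known genes and at least $9^n$ individuals, the constant $\pi/2$ drops to $\sqrt2$. No population size gives less.

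## 1 Introduction

In (Mühlenbein & Schlierkamp-Voosen, 1993) the selection equation of quantitative genetics was applied to the **Breeder Genetic Algorithm (BGA)**. The BGA keeps the best fraction $T$ of its population and mates these individuals at random. For ONEMAX, uniform crossover and a random initial population, the model predicts convergence after

$$GEN=\frac{\pi}{2}\cdot\frac{\sqrt n}{I}\tag{1}$$

generations. The selection intensity $I=I(T)$ is the mean of the upper fraction $T$ of the standard normal distribution. The derivation assumes that the fitness remains binomially distributed. Simulations gave a constant near 2 instead of $\pi/2$.

The same paper points out that a virtual breeder can inspect every gene, and it announces matings of three parents. Such a breeder has many options which (1) ignores. He can protect rare alleles, maintain separate lines, or choose mates whose errors lie at different loci. We will answer two questions.

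- If no individual may be more fertile than in the BGA, how few generations can any breeder achieve?
- How much is gained by knowing the genes, or by using more parents?

We consider non-overlapping generations, uniform crossover, fixed $T$ and $n\to\infty$. For two parents and a population size $N$ with $\sqrt n\ln n\ll N\le e^{o(n)}$, the answer to the first question is

$$GEN=\Big(\frac{\pi}{2}+o(1)\Big)\frac{\sqrt n}{\sqrt{\ln(1/T)}}.\tag{2}$$

In this range, knowledge of the genes does not change the leading term. Using $m$ parents divides it by $\sqrt{2(1-1/m)}$. For weak selection, (2) is smaller than (1) by a factor which is unbounded as $T\to1$. For strong selection, such as $T=0.2$, no two-parent scheme in this range achieves (1). The restriction on $N$ is needed, because a breeder who reads the genes of $9^n$ individuals can replace $\pi/2$ by $\sqrt2$.

The order $\sqrt n$ is well known. It appears in the approximate models of Thierens and Goldberg (1994) and MacKay (2003). Witt (2019) proved a bound of $O(\sqrt n)$ generations for the univariate marginal distribution algorithm, which samples from the whole gene pool, with populations of order $\sqrt n\ln n$. With two parents, selection creates correlations between loci which reduce the variance (Bulmer, 1971). Assortative mating has long been studied as a way to increase the response (Baker, 1973). All these works treat particular schemes.

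Bounds for all strategies were given by Lehre and Sudholt (2020) for parallel algorithms with one-parent operators, and by Peng and He (2026) for diploid breeding with a budget of births. We know of no earlier determination of the optimal constant over all selection and mating rules.

We use three existing ideas. The first is to write the gain as a sum of the Mendelian sampling terms of ancestors (Woolliams, Bijma & Villanueva, 1999). The second is the computation of the speed of a branching random walk by first moments and by blocks of generations (Kingman, 1975), (Biggins, 1976). The third is the recursion for the overlap of two genomes (Higgs & Derrida, 1991). The new difficulty is that the breeder controls the variance of the walk through his choice of mates.

Breeding schemes are defined in section 2, and the lower bound is proved in section 3. A matching scheme is constructed in section 4. Exponentially large populations are treated in section 5. Section 6 compares the constants with those of the BGA.

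## 2 A formal description of breeding schemes

We write strings as $x\in\{-1,1\}^n$. ONEMAX counts the entries $+1$, so its optimum is $\mathbf 1=(1,\dots,1)$. We put

$$\langle x,y\rangle=\frac{x\cdot y}{n},\qquad |x|^2=\langle x,x\rangle,\qquad u(x)=\langle x,\mathbf 1\rangle .$$

The Euclidean, maximum and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$.

A *breeding scheme* consists of a population size $N$, a threshold $T\in(0,1)$, a number of parents $m\ge2$, a mutation rate $p\in[0,1/2]$ and a strategy. Generation 0 consists of $N$ independent uniformly random strings. $GEN$ is the first generation in which all individuals are optimal. We abbreviate

$$L=\ln(1/T),\qquad \kappa=1-1/m,\qquad I^*=\sqrt{2\kappa L}.$$

### 2.1 Selection and mating

The strategy chooses $N$ tuples of $m$ individuals from the current generation. Repetitions and self-mating are allowed. The choice may be random and may depend on the complete history, including all genotypes. There is one restriction.

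> **Fertility bound.** Given the history, each individual fills in expectation at most $m/T$ of the $mN$ places in the tuples.

Truncation selection with random mating meets this bound with equality for the selected individuals. Tournament selection of size $s$ meets it with $T=1/s$. As in the model behind (1), no elite individual is carried over outside these rules.

A construction may specify fewer than $N$ tuples. The remaining places are then drawn in proportion to the unused allowances. This respects the bound, because the allowances add up to $mN/T\ge mN$.

### 2.2 Recombination and mutation

Each tuple produces one offspring. Every locus is copied from a uniformly chosen member of the tuple and is then flipped with probability $p$. All these choices are independent. The $N$ offspring form the next generation.

## 3 The limit of the response to selection

For an individual $v$, let $A_kv\in[-1,1]^n$ be the average of its $m^k$ ancestors $k$ generations earlier, counted with multiplicity. Thus $A_0v=v$, and $A_1v$ is the midparent. Without mutation, the variance of $v\cdot\mathbf 1$ given the parents is $n(1-|A_1v|^2)$. A breeder would like this variance to be large.

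### The variance available to the breeder

The variance of a single mating can be raised by choosing complementary parents. The next lemma will show that this advantage cannot be sustained.

**Lemma 1** *Let $\eta>0$. With probability at least $1-tN^2e^{-n\eta^2/2}$, the following holds for every individual $v$ of a generation $s\le t$, with parents $y^1,\dots,y^m$, and every $0\le k<s$:*

$$|A_1v|^2\ \ge\ \frac1m+|A_{k+1}v|^2-\frac1{m^2}\sum_{j}|A_ky^j|^2-k(\eta+4p).\tag{3}$$

**Proof:** Let $x,y$ be different individuals of one of the generations $1,\dots,t$. Given their parents, the products $x_iy_i$ are independent, and $\langle x,y\rangle$ has mean $(1-2p)^2\langle A_1x,A_1y\rangle$. By Hoeffding's inequality, with the stated probability all such pairs satisfy

$$\langle x,y\rangle\ge\langle A_1x,A_1y\rangle-(\eta+4p).$$

For $x=y$ this holds trivially. Averaging over pairs of ancestors and iterating gives $\langle x,y\rangle\ge\langle A_kx,A_ky\rangle-k(\eta+4p)$. Now compare the identities

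$$m^2|A_1v|^2=m+\sum_{j\ne l}\langle y^j,y^l\rangle,\qquad m^2|A_{k+1}v|^2=\sum_j|A_ky^j|^2+\sum_{j\ne l}\langle A_ky^j,A_ky^l\rangle.\quad∎$$

### The gain along a line of ancestors

After the run, choose $v_t$ uniformly from generation $t$. Going backwards, choose $v_{s-1}$ uniformly from the tuple of parents of $v_s$. Let $\mathcal E$ be an event of probability $\alpha>0$ which is determined by the run and $v_t$. Write $\hat E$ for expectation given $\mathcal E$, and define the numbers

$$U(s)=\hat E\,u(v_s),\qquad V(s)=1-\hat E\,|A_1v_s|^2,\qquad \Delta(s)=U(s)-(1-2p)U(s-1).$$

For generation 0 we set $A_1v=0$ and $U(-1)=0$.

**Lemma 2** *For all numbers $\theta_0,\dots,\theta_t\in[0,\theta]$,*

$$n\sum_{s=0}^t\Big(\theta_s\Delta(s)-\tfrac12e^{2\theta}\theta_s^2\,(V(s)+4p)\Big)\le tL+\ln\frac1\alpha.\tag{4}$$

**Proof:** For $v$ in generation $s$ put

$$Z(v)=\exp\Big(n\theta_s\big(u(v)-(1-2p)u(A_1v)\big)-\tfrac n2e^{2\theta}\theta_s^2\big(1-|A_1v|^2+4p\big)\Big).$$

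A centered variable $Y\le2$ satisfies $Ee^{\theta_sY}\le\exp(\frac12e^{2\theta}\theta_s^2EY^2)$. Applying this to each locus shows that $Z(v)$ has expectation at most 1, given the history and the tuples.

Let $\bar Z=Z$ in generation 0. In later generations, let $\bar Z(v)$ be $Z(v)$ times the average of $\bar Z$ over the parents of $v$. By the fertility bound, the expected sum of $\bar Z$ over the population grows by a factor of at most $1/T$ per generation. Hence

$$E\prod_{s=0}^tZ(v_s)=E\bar Z(v_t)\le e^{tL}.$$

Therefore $\hat E\prod_sZ(v_s)\le e^{tL}/\alpha$, and Jensen's inequality gives (4). ∎

### The lower bound

**Theorem 1** *Fix $m\ge2$, $a\in(0,1]$ and $\tau>0$. Let $N,T,p$ depend on $n$ such that $\ln N=o(n)$, $L=o(n)$ and $L$ is bounded away from 0. Uniformly over all strategies and all $t\le\tau\sqrt{n/L}$, the expected fraction of generation $t$ with $u\ge a$ is at most*

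$$\exp\left(-\sqrt{nL}\,\Big(\frac{\arcsin^2a}{2\kappa\tau}-\tau-o(1)\Big)\right).\tag{5}$$

**Proof:** Take any sequence of strategies and times. Put $\rho=\sqrt{L/n}$, so that $\rho\to0$, $t\le\tau/\rho$ and $tL\le\tau n\rho$. Define $\eta\to0$ by $\eta^2=4(\ln N)/n+2\sqrt\rho$. Lemma 1 then fails with probability at most $te^{-n\sqrt\rho}$, which is negligible compared with (5).

Let $\mathcal E$ be the event that (3) holds throughout and $u(v_t)\ge a$. It suffices to bound its probability $\alpha$. We may assume $\ln(1/\alpha)=O(n\rho)$, since otherwise there is nothing to prove. The right side of (4) is then $O(n\rho)$.

*The gain.* In (4), set one $\theta_s$ to $\sqrt\rho$ and the others to 0. This gives $\Delta(s)\le O(\sqrt\rho)$ uniformly in $s$, and in particular $U(0)\le o(1)$.

Fix an integer $J\ge3$ and put $a_j=ja/J$ for $1\le j<J$. Let $s_j$ be the last time with $U(s_j)\le a_j$. Since $U(t)\ge a$, we have $s_j<t$ and

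$$a_j<U(s_j+1)\le(1-2p)U(s_j)+o(1).$$

This forces $U(s_j)=a_j-o(1)$ and $p=o(1)$. For $1\le j\le J-2$, consider the disjoint intervals $S_j=\{s_j+1,\dots,s_{j+1}\}$. For large $n$, $U$ is positive from time $s_1$ on. Therefore

$$\sum_{s\in S_j}\Delta(s)\ge U(s_{j+1})-U(s_j)=\frac aJ-o(1).\tag{6}$$

*The variance.* Let $K=\lceil(\eta+4p)^{-1/2}\rceil$. Then $K\to\infty$, $K(\eta+4p)\to0$ and $K=o(1/\rho)$. For $s\ge K-1$ put

$$B(s)=\frac1K\sum_{k=0}^{K-1}\hat E\,|A_kv_s|^2\in[0,1].$$

Conditioning on $\mathcal E$ leaves $v_{s-1}$ a uniformly chosen parent of $v_s$. Averaging (3) over $0\le k<K$ thus gives, for $s\ge K$,

$$1-V(s)\ge\frac1m+B(s)-\frac1K-\frac{B(s-1)}m-K(\eta+4p).$$

We rewrite this as

$$V(s)\le\kappa\big(1-B(s-1)\big)-\big(B(s)-B(s-1)\big)+o(1).\tag{7}$$

By the Cauchy–Schwarz inequality, $\hat E|A_kv_s|^2\ge(\hat Eu(A_kv_s))^2=U(s-k)^2$. Hence $B(s-1)\ge a_j^2$ for $s>s_j+K$. The first $K$ times of $S_j$ contribute at most $K$ to the sum of $V$. For the other times we use (7), whose second term telescopes. We obtain

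$$\sum_{s\in S_j}(V(s)+4p)\le\kappa(1-a_j^2)\,|S_j|+o(1/\rho).\tag{8}$$

*Combination.* Fix $\lambda>0$. Choose $\theta_s=\lambda\rho/\sqrt{1-a_j^2}$ on $S_j$, and $\theta_s=0$ outside these intervals. Insert (6) and (8) into (4) and divide by $n\rho$. The result is

$$\lambda Q_J-\frac{\kappa\tau\lambda^2}2-o(1)\le\tau+\frac{\ln(1/\alpha)}{n\rho},\qquad Q_J=\sum_{j=1}^{J-2}\frac{a/J}{\sqrt{1-a_j^2}}.$$

Take $\lambda=Q_J/(\kappa\tau)$. Since $Q_J\to\arcsin a$ as $J\to\infty$, the theorem follows. ∎

For $a=1$, the bracket in (5) has a positive limit if $\tau<\pi/(2\sqrt{2\kappa})$. A union bound over the generations gives the next statement.

**Corollary 1** *Under the assumptions of theorem 1 and for fixed $\epsilon>0$, with probability $1-o(1)$*

$$GEN\ge(1-\epsilon)\,\frac\pi2\cdot\frac{\sqrt n}{I^*}.$$

*If $\ln N=o(\sqrt{nL})$, then with probability $1-o(1)$ not even one optimal string appears before this time.*

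**Remark:** The strategy was allowed to know the target. By symmetry, the bound holds for every fitness function with a unique optimum. For $T=1/N$ the fertility bound is void. So even with unrestricted fertility, a population of size $2\le N\le e^{o(n)}$ needs $(\pi/2-o(1))\sqrt{n/(2\kappa\ln N)}$ generations to produce the optimum.

## 4 Postponed truncation

We will now construct a scheme which approaches the bound. From here on $m$ and $T$ are fixed, and the constructions use no mutation. The idea is to let gains accumulate in separate subgroups for several generations before any subgroup is discarded.

### The scheme

Fix a family size $b$ with $g=\lceil bT\rceil<b$, and a length $\ell$. Let $e_1<\dots<e_b$ be the expected order statistics of $b$ independent standard normal variables. The *score* of a word $r_1\dots r_\ell\in\{1,\dots,b\}^\ell$ is $(e_{r_1}+\dots+e_{r_\ell})/\ell$. Let $W$ consist of $g^\ell$ words of highest score, and let $\gamma>0$ be their average score.

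A *round* lasts $\ell$ generations. It starts from a subgroup $P_\emptyset$ of size $Mg^\ell$, which we call the *root*.

- In generation $j=0,\dots,\ell-1$ of the round, there is a subgroup $P_w$ of size $Mg^{\ell-j}$ for every word $w$ of length $j$. It produces $Mg^{\ell-j-1}$ independent families.
- For each family, $m$ parents are drawn independently and uniformly from $P_w$. They have $b$ offspring, which are ranked by increasing fitness, with ties broken at random. The offspring of rank $r$ joins $P_{wr}$.
- At the end of the round, the subgroups $P_w$ with $w\in W$ are merged into the new root.

Each member of a subgroup fills $mb/g\le m/T$ places in expectation. No generation needs more than $Mb^\ell$ individuals.

The *first phase* consists of such rounds. The *final phase* keeps the size of the root, but uses rounds of length 1. It therefore retains the $g$ best offspring of every family.

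For uniformly random $r$, the variable $e_r$ has second moment at most 1. It converges in distribution to the standard normal as $b\to\infty$ (Hoeffding, 1953). Hence, for fixed $\ell$, we have $\gamma\to I(T^\ell)/\sqrt\ell$. Since $I(q)\sim\sqrt{2\ln(1/q)}$ for $q\to0$,

$$\lim_{\ell\to\infty}\lim_{b\to\infty}\gamma=\sqrt{2L}.\tag{9}$$

### A single family

Consider fixed parents with average $z$. Put $d_i=1-z_i^2$ and $D=\sum_id_i$. Let $z+\xi^r$ be the offspring of rank $r$. We read $d_i/\sqrt D$ as 0 if $D=0$.

**Lemma 3** *For every vector $q$ we have $E(q\cdot\xi^r)^2\le b\|q\|^2$. Furthermore*

$$E\xi^r_i=c_{r,i}\,\frac{d_i}{\sqrt D},$$

*where $c_{r,i}\to e_r$ uniformly as $D\to\infty$. For all parents, $|c_{r,i}|\le C$ and $\frac1g\sum_{r>b-g}c_{r,i}\ge c$. The constants $C,c>0$ depend only on $b,g,m$.*

**Proof:** The square $(q\cdot\xi^r)^2$ is at most the sum of the corresponding squares over all $b$ offspring. This gives the first claim.

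If $d_i=0$, put $c_{r,i}=e_r$. Now let $d_i>0$. Let $P(k)$ and $F(k)$ be the mass function and the distribution function of the fitness of one offspring. An offspring of fitness $k$ receives rank $r$ with probability $G_r(k)$, which is the average of

$$\beta_r(x)=\binom{b-1}{r-1}x^{r-1}(1-x)^{b-r}$$

over $[F(k-1),F(k)]$. Let $f'$ be the fitness contributed by the loci other than $i$. Conditioning on locus $i$ gives

$$E\xi_i^r=\frac{b\,d_i}2\,E\big[G_r(f'+1)-G_r(f')\big].\tag{10}$$

By Taylor expansion,

$$G_r(k+1)-G_r(k)=\beta_r'(F(k))\,\frac{P(k)+P(k+1)}2+O(\max_jP(j)^2).$$

We use the local limit theorem for sums of independent Bernoulli variables (see Pitman, 1997). If such a sum has mean $\bar k$ and variance $s^2>0$, then $|sP(k)-\varphi((k-\bar k)/s)|\le C_0/s$ for all $k$, with a universal constant $C_0$. Here $\varphi$ is the normal density, and $\Phi$ will denote its distribution function. In our case $s^2=D/4$. Together with the central limit theorem we obtain, uniformly as $D\to\infty$,

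$$c_{r,i}\to b\int\beta_r'(\Phi(x))\varphi(x)^2dx=b\int x\,\beta_r(\Phi(x))\varphi(x)\,dx=e_r.$$

The function $\sum_{r>b-g}\beta_r$ is strictly increasing, so (10) shows that $\sum_{r>b-g}c_{r,i}>0$. The limit $\sum_{r>b-g}e_r$ is also positive. Each $z_i$ has only $m+1$ possible values, so only finitely many values of $c_{r,i}$ occur for bounded $D$. The uniform bounds follow. ∎

### The response of a subgroup

For a subgroup, let $\mu$ and $\Sigma$ be the mean and the covariance matrix of a uniformly chosen member. The number $\sigma=\|\Sigma\|_F/n\le1$ measures the correlation between loci.

**Lemma 4** *If $M\le n$, every subgroup of the first phase satisfies $E\sigma^2\le C/M$, where $C$ depends only on $b$ and $\ell$.*

**Proof:** Condition on $P_w$, with parameters $\mu,\Sigma,\sigma$. Primes refer to $P_{wr}$. Its members are at least $M$ independent copies of $X=z+\xi^r$, where $z$ has mean $\mu$ and covariance $\Sigma/m$. From $(x+y)^2\le\frac32x^2+3y^2$ and lemma 3 we get, in the semidefinite order,

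$$\Gamma:=E(X-\mu)(X-\mu)^\top\preceq\tfrac34\Sigma+3b\,\mathrm{Id}.\tag{11}$$

The empirical version $\hat\Gamma$ of $\Gamma$ satisfies $\Sigma'\preceq\hat\Gamma$ and $E\|\hat\Gamma-\Gamma\|_F^2\le16n^2/M$. The Frobenius norm is monotone on positive semidefinite matrices. Removing the conditioning, we obtain

$$\sqrt{E\sigma'^2}\le\tfrac34\sqrt{E\sigma^2}+(3b+4)/\sqrt M.$$

Lemma 3 also gives $\|E\xi^r\|^2\le b$, so $E\|\mu'-\mu\|^2\le b+n/M\le(b+1)n/M$.

The covariance of the new root is at most the average over $w\in W$ of $\Sigma_w+(\mu_w-\mu_\emptyset)(\mu_w-\mu_\emptyset)^\top$. The second term has Frobenius norm at most $2\sqrt n\,\|\mu_w-\mu_\emptyset\|$. Merging therefore adds at most $2\ell\sqrt{(b+1)/M}$ to $\sqrt{E\sigma^2}$.

Thus a round multiplies the bound on $\sqrt{E\sigma^2}$ by $(3/4)^\ell$ and adds $O(M^{-1/2})$. For the initial root, the same sampling estimate with $\Gamma=\mathrm{Id}$ gives $O(M^{-1/2})$. The lemma follows by induction. ∎

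This estimate takes the place of the binomial assumption behind (1). Define the vector $H(\mu)$ by

$$H_i(\mu)=\sqrt\kappa\,\frac{1-\mu_i^2}{\sqrt{1-|\mu|^2}}.$$

On the set $\|\mu\|_\infty\le1-h$, it is bounded and Lipschitz in the maximum norm, with constants depending only on $h$.

**Lemma 5** *Fix $h>0$. Given a subgroup $P_w$ with $\|\mu\|_\infty\le1-h$, the mean $\mu'$ of $P_{wr}$ satisfies*

$$\Big\|E\mu'-\mu-\frac{e_r}{\sqrt n}H(\mu)\Big\|_\infty\le\frac{o(1)+C\sqrt\sigma}{\sqrt n}+C\sigma^2.\tag{12}$$

*The constant $C$ and the term $o(1)$ do not depend on the subgroup.*

**Proof:** Let $y^1,\dots,y^m$ be the random parents. Then $Ed_i=\kappa(1-\mu_i^2)$, so that $ED\ge\kappa hn$ and $H_i(\mu)/\sqrt n=Ed_i/\sqrt{ED}$. By lemma 3, we have to bound the expectation of

$$\big|c_{r,i}d_i/\sqrt D-e_rd_i/\sqrt{ED}\big|.\tag{13}$$

We use the identities

$$\frac Dn=\kappa-\frac1{m^2}\sum_{j\ne l}\langle y^j,y^l\rangle=\frac1{m^2}\sum_{j<l}|y^j-y^l|^2.$$

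The variance of $\langle y^1,y^2\rangle$ is $(2\mu^\top\Sigma\mu+\|\Sigma\|_F^2)/n^2\le3\sigma$. Hence $E|D-ED|\le n\sqrt{3\sigma}$.

Every coordinate of $y^j-\mu$ has absolute value at least $h$. Thus $|y^1-y^2|^2\ge2h^2-2\langle y^1-\mu,y^2-\mu\rangle$. The last inner product has second moment $\sigma^2$. So the event $D<h^2n/m^2$ has probability at most $4\sigma^2/h^4$.

On this event, (13) is bounded by a constant. Outside it, $c_{r,i}=e_r+o(1)$ and $|D^{-1/2}-(ED)^{-1/2}|\le C|D-ED|\,n^{-3/2}$. Taking expectations gives (12). ∎

### The first phase

**Lemma 6** *Fix $0<h\le1/8$, and let $M=\lceil C_1\sqrt n\ln n\rceil$ with a sufficiently large constant $C_1$. After a predetermined number of rounds, lasting at most $\frac\pi2\sqrt n/(\gamma\sqrt\kappa)$ generations, the root satisfies $\min_i\mu_i\ge1-4h$ with probability $1-o(1)$.*

**Proof:** Put $\omega_k=\sin(k\ell\gamma\sqrt{\kappa/n})$. We stop at the first $k$ with $\omega_k\ge1-3h$. Let $\mu(k)$ be the mean of the root after $k$ rounds.

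For a step from $P_w$ to $P_{wr}$, call $\zeta=\mu'-E[\mu'\mid\text{past}]$ its noise. Each coordinate satisfies $E[e^{\lambda\zeta_i}\mid\text{past}]\le e^{\lambda^2/(2M)}$ for all real $\lambda$. For each generation, take the noise of the step leading to the current prefix of $w$, and average it over $w\in W$. By convexity, this averaged noise obeys the same bound.

Fix $\delta>0$. The following statements hold with probability $1-o(1)$.

1. All noises and $\mu(0)$ have maximum norm at most $n^{-1/5}$. This follows from Hoeffding's inequality.
2. The right sides of (12), summed over all $O(\sqrt n)$ steps, are $o(1)$. This follows from lemma 4, $M/\sqrt n\to\infty$ and Markov's inequality.
3. All partial sums of the averaged noises have maximum norm at most $\delta$. By Azuma's maximal inequality, this fails with probability at most $2n\exp(-\delta^2M/O(\sqrt n))$, which is $o(1)$ for large $C_1$.

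Assume these statements. We show by induction that $\|\mu(k)-\omega_k\mathbf 1\|_\infty\le h$ up to the last round.

Suppose this holds before $k$. The earlier roots then have $\|\mu\|_\infty\le1-2h+o(1)$. By (12) and statements 1 and 2, each of the $\ell$ steps of a round moves the mean by $o(1)$. So lemma 5 applies to all steps of these rounds. Averaging over $W$ and summing over the rounds gives

$$\Big\|\mu(k)-\frac{\ell\gamma}{\sqrt n}\sum_{j<k}H(\mu(j))\Big\|_\infty\le\delta+o(1).$$

Since $H(\omega\mathbf 1)=\sqrt{\kappa(1-\omega^2)}\,\mathbf 1$, the vectors $\omega_k\mathbf 1$ satisfy the same relation with error $o(1)$. The discrete Gronwall inequality yields $\|\mu(k)-\omega_k\mathbf 1\|_\infty\le C(\delta+o(1))$, with $C$ independent of $k$ and $\delta$. Choosing $\delta<h/C$ completes the induction. ∎

### The final phase

It remains to remove the last wrong alleles without losing a correct one.

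**Lemma 7** *Fix $0<h\le1/8$ and $0<\epsilon\le1$. Let the root have $\min_i\mu_i\ge1-4h$. Let its size $R$ be a multiple of $g$ with $16g\sqrt n\ln n\le R=O(\sqrt n\ln n)$. After $\lfloor\epsilon\sqrt n\rfloor$ generations of the final phase, all its members are optimal, except with probability at most $C\sqrt h/\epsilon+o(1)$. The constant $C$ depends only on $b,g,m$.*

**Proof:** By lemma 3, the expected increase of $\mu_i$ in a generation is at least $c\,E[d_i/\sqrt D]\ge0$. The new mean is an average over $R/g$ independent families, and initially $\mu_i\ge1/2$. By Azuma's maximal inequality, some $\mu_i$ becomes negative with probability at most $n\exp(-R/(8g\sqrt n))\le1/n$.

Let $s^2$ be the variance of $x\cdot\mathbf 1$ over the root. By (11), $Es'^2\le\frac34Es^2+3bn$. Hence $Es^2=O(n)$ after the first $O(\ln n)$ generations.

Call a generation *narrow* if all members of the root satisfy $|(x-\mu)\cdot\mathbf 1|\le n^{0.8}$. After the initial period, a generation fails to be narrow with probability at most $R\,Es^2/n^{1.6}=o(1)$. The expected number of generations which are not narrow is thus $o(\sqrt n)$.

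Put $Y=\sum_i(1-\mu_i)$. This is a supermartingale which starts at no more than $4hn$. It is absorbed at 0 and is otherwise at least $2/R$. In a narrow generation every family has

$$D\le2\sum_i(1-z_i)\le2(Y+n^{0.8}).$$

If also all $\mu_i\ge0$, then $ED\ge\kappa Y$. The expected decrease of $Y$ is then at least

$$c\,E\sqrt D\ge c'\,Y/\sqrt{Y+n^{0.8}},\qquad c'=c\kappa/\sqrt2.$$

The function $\Psi(Y)=2\sqrt Y+n^{0.4}\ln(1+RY)$ is increasing and concave. For $Y\ge1/R$ it satisfies $Y\Psi'(Y)\ge\frac12\sqrt{Y+n^{0.8}}$. So $\Psi(Y)$ is a nonnegative supermartingale. It falls in expectation by at least $c'/2$ in every narrow generation with $Y>0$ and all $\mu_i\ge0$. The expected number of these generations is at most

$$2\Psi(4hn)/c'=8\sqrt{hn}/c'+o(\sqrt n).$$

If $Y$ is still positive at the end and no $\mu_i$ became negative, then every generation was either of this kind or not narrow. Markov's inequality gives the claim. ∎

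We can now combine the two phases.

**Theorem 2** *Fix $m\ge2$ and $T,\epsilon\in(0,1)$. There is a constant $C$ such that the following holds for all large $n$ and all $N\ge C\sqrt n\ln n$. There is a breeding scheme for ONEMAX, without mutation and using only comparisons of fitness values, for which with probability at least $1-\epsilon$*

$$GEN\le(1+\epsilon)\,\frac\pi2\cdot\frac{\sqrt n}{I^*}.$$

**Proof:** By (9), we can choose $\ell$ and $b$ with $\gamma\sqrt\kappa\ge I^*/(1+\epsilon/2)$. Allow $\lfloor\epsilon'\sqrt n\rfloor$ generations for the final phase, where $\epsilon'=\min(1,\epsilon/(2I^*))$. Choose $h$ small, and then $C_1\ge16$ large. By lemmas 6 and 7, the two phases produce an optimal root with probability at least $1-\epsilon/2$.

Run $\lfloor N/(Mb^\ell)\rfloor$ copies side by side. By Markov's inequality, at least half of them succeed with probability at least $1-\epsilon$. A fraction of the population bounded away from 0 is then optimal.

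From now on, if $N'$ individuals have the highest fitness, produce $\min(N,\lfloor N'/T\rfloor)$ offspring by random mating among them. This respects the fertility bound. It fills the population with the optimum in $O(1)$ further generations. ∎

Corollary 1 and theorem 2 together prove (2). With the smallest admissible $N$, the scheme uses $O(n\ln n)$ function evaluations.

**Remark:** The population size cannot be reduced by more than a factor of order $\ln^2n$. To see this, draw the initial strings and all random choices of crossover and mutation in advance. There are $N^{mNt}$ pedigrees of $t$ generations. For each fixed pedigree, the first individual of generation $t$ is uniformly random. Hence every scheme satisfies $\Pr(GEN\le t)\le(t+1)N^{mNt}2^{-n}$. Convergence in $O(\sqrt n)$ generations with constant probability therefore requires $N=\Omega(\sqrt n/\ln n)$.

## 5 Exponentially large populations

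Lemma 1 gives no useful bound if the population is so large that almost any desired mate can be found in it. The optimal constant then changes.

**Theorem 3** *Let $m=2$ and fix $T,\epsilon\in(0,1)$.*

*(a) For all population sizes, mutation rates $p\le1/2$ and strategies, $GEN\ge(1-\epsilon)\sqrt{2n/L}$ with probability $1-o(1)$.*

*(b) For large $n$ and $N\ge9^n$, there is a scheme without mutation which reads the genotypes and achieves $GEN\le(1+\epsilon)\sqrt{2n/L}$ with probability at least $1-\epsilon$.*

**Proof:** (a) We repeat the proof of theorem 1 with $a=1$ and $\mathcal E=\{u(v_t)=1\}$, but without lemma 1. The coordinates of a midparent lie in $\{-1,0,1\}$. Hence $|A_1v|^2\ge u(A_1v)$, and so $V(s)\le1-U(s-1)$. This gives (8) with $1-a_j$ in place of $\kappa(1-a_j^2)$.

Take $\theta_s=\lambda\rho/\sqrt{1-a_j}$ on $S_j$. The sums corresponding to $Q_J$ now tend to $\int_0^1(1-x)^{-1/2}dx=2$. We obtain

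$$\ln(1/\alpha)\ge\sqrt{nL}\,\big(2/\tau-\tau-o(1)\big).$$

The bracket has a positive limit for $\tau<\sqrt2$. A union bound over the generations proves (a).

(b) We use the rounds of section 4 with $M=\lfloor N/b^\ell\rfloor\ge8^n$ and a different mating rule. We first describe an ideal process, in which each subgroup is a distribution $\nu_w$ invariant under permutations of the loci. The initial root is the uniform distribution.

An *ideal couple* consists of $x\sim\nu_w$ and a string $y$ of the same fitness, chosen uniformly among those farthest from $x$ in Hamming distance. By invariance, $y\sim\nu_w$. The couple has $D=n(1-|u(x)|)$. Let $\nu_{wr}$ be the distribution of its offspring of rank $r$. The next root is the average of the $\nu_w$ with $w\in W$.

Under the successive root distributions, $u$ is distributed as a Markov chain. In each round this chain draws a uniform word from $W$ and makes the corresponding $\ell$ steps. By lemma 3, a step of rank $r$ has second moment at most $b/n$ and mean

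$$\big(e_r\sqrt{1-|u|}+o(1)\big)/\sqrt n.$$

This is uniform in $u$: for $D\ge\sqrt n$ we use $c_{r,i}\to e_r$, and for smaller $D$ the boundedness of $c_{r,i}$. By uniform continuity of $\sqrt{1-|u|}$, a round has mean $(\ell\gamma\sqrt{1-|u|}+o(1))/\sqrt n$. Its second moment is $O(1/n)$.

By Doob's inequality, the martingale part over $O(\sqrt n)$ rounds tends to 0 uniformly in probability. Fix a small $h>0$. By Gronwall's inequality, the chain at generation $\tau\sqrt n$ follows the solution $1-(1-\gamma\tau/2)^2$ of $du/d\tau=\gamma\sqrt{1-u}$, until this solution reaches $1-2h$. This takes fewer than $2\sqrt n/\gamma$ generations. By invariance, each coordinate of the ideal root then has mean $1-2h+o(1)$.

Now consider the finite population. Suppose that the empirical distribution of $P_w$ is within total variation distance $\delta$ of $\nu_w$. Couple each member of an ideal couple maximally with a uniform member of $P_w$. This defines a distribution of couples from $P_w$ which is within $2\delta$ of the ideal one. Both of its marginals are uniform, so drawing the families from it respects the fertility bound.

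The offspring of rank $r$ then has a distribution within $2\delta$ of $\nu_{wr}$. Sampling at least $8^n$ families adds an expected error of at most $\sqrt{2^n/8^n}=2^{-n}$, and merging only averages errors. The initial error obeys the same bound. After $O(\sqrt n)$ generations, the expected error is at most $2^{O(\sqrt n)-n}$. So the real root has $\min_i\mu_i\ge1-3h$ with probability $1-o(1)$.

Split this root at random into groups of size $g\lceil16\sqrt n\ln n\rceil$, ignoring a remainder. By Hoeffding's inequality for sampling without replacement, a given group has $\min_i\mu_i\ge1-4h$ with probability $1-o(1)$. Apply lemma 7 to each group and finish as in theorem 2. By (9), $2/\gamma$ can be made arbitrarily close to $\sqrt{2/L}$. ∎

## 6 Numerical comparison

Table 1 evaluates the formulas. The values of $I$ are computed from the normal distribution. The last row writes (2) in the form $GEN=k^*\sqrt n/I$.

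| $T$ | 95% | 80% | 50% | 40% | 20% | 10% | 1% |
|---|---|---|---|---|---|---|---|
| $I$ | 0.11 | 0.35 | 0.80 | 0.97 | 1.40 | 1.75 | 2.67 |
| $I^*$, $m=2$ | 0.23 | 0.47 | 0.83 | 0.96 | 1.27 | 1.52 | 2.15 |
| $I^*$, $m=3$ | 0.26 | 0.55 | 0.96 | 1.11 | 1.46 | 1.75 | 2.48 |
| $k^*$, $m=2$ | 0.75 | 1.16 | 1.51 | 1.58 | 1.73 | 1.82 | 1.95 |

Table 1: Optimal constants for $\sqrt n\ln n\ll N\le e^{o(n)}$.

Prediction (1) corresponds to $k=1.57$. With two parents it can be beaten at $T=50\%$, but it cannot be reached at $T=20\%$.

Mühlenbein and Schlierkamp-Voosen (1993) measured $k\approx2$ for $0.8\le I\le1.6$. If this value persists for large $n$, the best possible breeder saves about 25% of the generations at $T=50\%$ and about 13% at $T=20\%$.

Weak selection behaves differently. For $T=1-\delta$ with $\delta\to0$, we have $I\sim\delta\sqrt{2\ln(1/\delta)}$, while $I^*\sim\sqrt\delta$ for two parents. Hence $k^*\to0$, and the law $GEN\propto1/I$ can be beaten by an arbitrarily large factor.

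## 7 Conclusion

Formula (1) becomes the exact asymptotic limit of breeding if $I$ is replaced by $I^*=\sqrt{2(1-1/m)\ln(1/T)}$. This holds for uniform crossover, non-overlapping generations, the fertility bound and $\sqrt n\ln n\ll N\le e^{o(n)}$. The limit applies to a breeder who sees every gene, and it is approached by one who only ranks fitness values. A third parent raises the optimal speed by the factor $\sqrt{4/3}$, and no fixed number of parents gives more than $\sqrt2$. With two parents, arbitrarily large populations and known genes raise it by the factor $\pi/(2\sqrt2)\approx1.11$.

Postponed truncation is an asymptotic construction. Its constants grow quickly as $\epsilon\to0$, and we make no claim about small problems. It also changes both the selection criterion and the mating rule of the BGA. We have not determined whether ordinary truncation on fitness reaches the limit with a suitable mating rule. The optimal constant for $N=e^{cn}$ with small $c>0$ is also open.

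## References

Baker, R. J. (1973). Assortative mating and artificial selection. *Heredity*, 31, 231–238.

Biggins, J. D. (1976). The first- and last-birth problems for a multitype age-dependent branching process. *Advances in Applied Probability*, 8, 446–459.

Bulmer, M. G. (1971). The effect of selection on genetic variability. *American Naturalist*, 105, 201–211.

Higgs, P. G. & Derrida, B. (1991). Stochastic models for species formation in evolving populations. *Journal of Physics A*, 24, L985–L991.

Hoeffding, W. (1953). On the distribution of the expected values of the order statistics. *Annals of Mathematical Statistics*, 24, 93–100.

Kingman, J. F. C. (1975). The first birth problem for an age-dependent branching process. *Annals of Probability*, 3, 790–801.

Lehre, P. K. & Sudholt, D. (2020). Parallel black-box complexity with tail bounds. *IEEE Transactions on Evolutionary Computation*, 24, 1010–1024.

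MacKay, D. J. C. (2003). *Information Theory, Inference, and Learning Algorithms*, chapter 19. Cambridge University Press.

Mühlenbein, H. & Schlierkamp-Voosen, D. (1993). Predictive models for the breeder genetic algorithm I. Continuous parameter optimization. *Evolutionary Computation*, 1, 25–49.

Peng, S. & He, S. (2026). How many offspring does it take to assemble an ultimate genotype? Finite-budget, interference-robust and asymptotic bounds for target assembly by meiotic recombination. arXiv:2612.06866.

Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory A*, 77, 279–303.

Thierens, D. & Goldberg, D. E. (1994). Convergence models of genetic algorithm selection schemes. In *Parallel Problem Solving from Nature III* (pp. 119–129). Berlin: Springer.

Witt, C. (2019). Upper bounds on the running time of the univariate marginal distribution algorithm on OneMax. *Algorithmica*, 81, 632–667.

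Woolliams, J. A., Bijma, P. & Villanueva, B. (1999). Expected genetic contributions and their impact on gene flow and genetic gain. *Genetics*, 153, 1009–1020.
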